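# A short proof of the rate and asymptotic normality of the quantile-based density estimator for first-price auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two main asymptotic results of Marmer and Shneyerov (2012) for their estimator of the density of independent private values. There are $L$ auctions, $d$ covariates, a smooth kernel of order $R\ge2$ and a bandwidth $h\to0$. The density has $s\in\{R-1,R\}$ continuous derivatives, and the covariate is fixed at an interior point. If $Lh^{d+3}/\log L\to\infty$, the error is $O_p((Lh^{d+3}/\log L)^{-1/2}+h^s)$, uniformly on compact interior sets of valuations. If $Lh^{d+3}\to\infty$ and $Lh^{d+3+2s}\to0$, the estimator is asymptotically normal at each interior valuation. The proof rests on one elementary maximal inequality and one deterministic sign argument.

*JEL classification:* C14, D44

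*Keywords:* First-price auctions; Kernel estimation; Quantiles; Lévy's inequality

## 1. Introduction

Guerre et al. (2000), GPV below, found the best rate at which the density $f$ of private values can be estimated from first-price bids. Marmer and Shneyerov (2012), MS below, constructed an estimator that attains this rate and is asymptotically normal. This paper gives a simpler proof of both properties, allowing for covariates, a varying number of bidders and higher-order kernels.

To explain the problem, we first leave out the covariates. Let $G$, $g$ and $q$ be the CDF, PDF and quantile function of bids in auctions with $n$ bidders. Let $F$ and $Q$ be the CDF and quantile function of valuations. GPV's inverse bidding strategy and its quantile form (Haile et al., 2003) are

$$
\xi(b)=b+\frac{G(b)}{(n-1)g(b)},\qquad Q(\tau)=q(\tau)+\frac{\tau}{(n-1)g(q(\tau))}. \tag{1}
$$

Differentiating the second identity gives the formula of MS. With $b=q(F(v))$,

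$$
f(v)=\Psi\big(F(v),g(b),g'(b)\big),\qquad \Psi(\tau,y_0,y_1)=\frac{(n-1)y_0^3}{ny_0^2-\tau y_1}. \tag{2}
$$

MS estimate each argument of $\Psi$. The difficulty is that the estimate of $g'$ is evaluated at a random point $\hat b$. This point is obtained by inverting an estimated CDF, which need not be monotone, then monotonizing an estimate of $Q$, and inverting again.

The original proof establishes uniform rates for each intermediate estimator in turn. It draws on uniform convergence results for kernel estimators (Newey, 1994), on Vapnik–Chervonenkis theory (Pollard, 1984), and on a bound for the jumps of the estimated quantile function. Two observations make these tools unnecessary.

First, all the sampling error comes from one weighted empirical distribution function on the line. After symmetrization it is a random walk, so Lévy's inequality controls it. Integration by parts transfers the bound to the density estimate and its derivatives.

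Second, to locate $\hat b$ it is enough to know that the estimate of $Q$ lies below $v$ to the left of a short interval and above $v$ to its right. Monotonization preserves these signs, and jumps play no part.

The individual devices are classical. Integration by parts for kernel estimators goes back to Nadaraya (1965) and Schuster (1969), and its use with local oscillations to Stute (1982). Bracketing a quantile by two inequalities is a textbook argument (Serfling, 1980, Section 2.3). Letting an error bound grow with the distance from the target is in the spirit of Kim and Pollard (1990, Lemma 4.1). Our contribution is to reduce the results of MS to these devices.

We know of no other proof of these results, as the related work concerns different estimators. Ma et al. (2019) prove asymptotic normality of the GPV estimator. Luo and Wan (2018) and Pinkse and Schurter (2019) impose shape restrictions, and the latter obtain the variance of MS for one of their estimators, without covariates. Gimenes and Guerre (2022) use quantile regression, and Andreyanov and Franguridi (2022) use Bahadur–Kiefer expansions.

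The copy of MS available to us ends in their Section 2. The details of the estimator, the form of their two theorems and the above account of their proof therefore rest on their introduction and on our recollection. For this reason we cover both conventions relating smoothness to kernel order. We also show that the bias order in the rougher case cannot be raised to $h^R$, and that the condition $Lh^{d+3}\to\infty$ cannot be dropped.

Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 examines their conditions, and Section 5 concludes. All proofs are in the Appendix.

## 2. Definitions

In auction $l=1,\dots,L$ we observe covariates $x_l$, the number $n_l$ of risk-neutral bidders, and their equilibrium bids $b_{1l},\dots,b_{n_ll}$. The model is that of MS.

**Assumption 1.**

(a) The auctions are i.i.d.

(b) The density $\varphi$ of $x_l$ is positive and continuous on its compact support $\mathcal X\subset\mathbb R^d$. It is $C^R$ on the interior, where $R\ge2$.

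(c) The variable $n_l$ takes values in a finite set $\mathcal N\subset\{2,3,\dots\}$. For $n\in\mathcal N$, the function $\pi(n|x)=P(n_l=n|x_l=x)$ is positive and $C^R$ on the interior of $\mathcal X$.

(d) Given $(n_l,x_l)$, the valuations are i.i.d. with CDF $F(\cdot|x_l)$.

(e) Their density $f(\cdot|x)$ is bounded away from zero on its support $[\underline v(x),\overline v(x)]\subset\mathbb R_+$. The function $F$ has $R$ bounded continuous partial derivatives in $(v,x)$ on its support.

Thus $f$ has $R-1$ derivatives in $v$. Part (e) states smoothness in the joint form required by Proposition 1 of GPV, which MS also invoke. From that proposition we use only the following facts about the conditional bid distribution, whose support is $[\underline b(n,x),\overline b(n,x)]$:

> The set $U_n=\{(b,x):x\in\operatorname{Int}\mathcal X,\ \underline b(n,x)<b<\overline b(n,x)\}$ is open. On it, $G(b|n,x)$ and $g(b|n,x)$ are $C^R$ in $(b,x)$, and $g>0$.

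Identities (1) and (2) hold conditionally on $(n,x)$.

Let $s\in\{R-1,R\}$ be such that $f$ is $C^s$ in $(v,x)$ on the interior of its support. Assumption 1 always allows $s=R-1$. Solving (2) for $g'=\partial g/\partial b$ gives

$$
g'=\frac{ng^2-(n-1)g^3/f(\xi|x)}{G},
$$

so $g'$ is $C^s$ on $U_n$.

**Assumption 2.** The kernel $K$ vanishes outside $[-1,1]$ and has a Lipschitz second derivative on $\mathbb R$. Also, $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le R-1$.

Fix $x\in\operatorname{Int}\mathcal X$ and $n\in\mathcal N$. We omit them from the notation where possible. Put $K_d(y)=\prod_{k=1}^dK(y_k)$ and $w_l=1(n_l=n)h^{-d}K_d((x_l-x)/h)$. The estimators of the bid distribution are

$$
\hat G(t)=\frac{\sum_lw_l\sum_i1(b_{il}\le t)}{n\sum_lw_l},\qquad
\hat g(t)=\int\frac1hK\Big(\frac{u-t}h\Big)\,d\hat G(u),
$$

and $\hat q(u)=\inf\{t:\hat G(t)\ge u\}$ for $0<u<1$. The weights $w_l$ may be negative.

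The plug-in estimator of $Q$ is

$$
\tilde Q(u)=\hat q(u)+\frac{u}{(n-1)\hat g(\hat q(u))}.
$$

It is made nondecreasing by working outwards from a fixed $\tau_0\in(0,1)$:

$$
\hat Q(u)=\begin{cases}\sup_{[\tau_0,u]}\tilde Q,&u\ge\tau_0,\\ \inf_{[u,\tau_0]}\tilde Q,&u<\tau_0.\end{cases}
$$

Finally, let $\hat F(v)=\sup\{u:\hat Q(u)\le v\}$ and $\hat b=\hat q(\hat F(v))$, and set

$$
\hat f(v|n,x)=\Psi\big(\hat F(v),\hat g(\hat b),\hat g'(\hat b)\big).
$$

Undefined expressions may be given arbitrary values. The pooled estimator is $\hat f(v|x)=\sum_n\hat\omega_n\hat f(v|n,x)$, where the weights $\hat\omega_n$ are $O_p(1)$ and sum to one.

## 3. Asymptotic properties

Write

$$
\sigma=(Lh^{d+3})^{-1/2},\qquad \eta=(Lh^d)^{-1/2}+h^R=h^{3/2}\sigma+h^R,
$$

$$
p=\pi(n|x)\varphi(x),\qquad K_1=\Big(\int K^2\Big)^d\int (K')^2 .
$$

Let $\Lambda$ be a compact subset of $(\underline v,\overline v)$. Choose a compact interval $T\subset(0,1)$ whose interior contains $\tau_0$ and $F(\Lambda)$. Then choose a compact interval $J\subset(\underline b,\overline b)$ whose interior contains $q(T)$. The letter $C$ denotes constants that depend on neither $L$ nor $h$, and bounds are asserted for all large $L$.

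The first lemma contains all the probability theory that we need. It involves no inverse functions.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $h\to0$ and $\sigma=O(1)$. There is a random $C^2$ function $\zeta$ with the following properties, where*

$$
W(t)=\sigma^{-1}\max\{|\zeta(t)|/h,\ |\zeta'(t)|,\ h|\zeta''(t)|\}.
$$

*(a) We have $\sup_{\mathbb R}|\hat G-G|=o_p(1)$. Uniformly on $J$,*

$$
\hat G=G+O_p(\eta),\qquad \hat g=g+\zeta+O_p(\eta),\qquad \hat g'=g'+\zeta'+O_p(\eta+h^s).
$$

*(b) If $\sigma^2\log L\to0$, then $\sup_JW=O_p(\sqrt{\log L})$.*

*(c) For each $b\in J$ there is a random variable $M\ge0$ with $E\exp(M)\le C$ such that, with probability tending to one,*

$$
W(t)\le C\big(M+|t-b|/h\big)\quad\text{for all }t\in J.
$$

*(d) For each $b\in J$, $\zeta'(b)/\sigma\to_dN(0,K_1g(b)/(np))$. The convergence is joint over $n\in\mathcal N$, with independent limits, and $b$ may depend on $n$.*

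The second lemma is deterministic. It handles both inversions and the monotonization.

**Lemma 2.** *Under Assumption 1, there are $\varepsilon,C>0$ with the following property. Let $v\in\Lambda$, $\tau=F(v)$, $b=q(\tau)$ and $0<\delta\le\varepsilon$. Suppose that*

$$
\sup_{\mathbb R}|\hat G-G|\le\varepsilon,\qquad \sup_J|\hat G-G|\le\delta,\qquad |\hat g(t)-g(t)|\le\delta+\varepsilon|t-b|\ \ (t\in J). \tag{3}
$$

*Then $\hat b\in J$ and*

$$
|\hat F(v)-\tau|+|\hat b-b|+|\hat g(\hat b)-g(b)|\le C\delta .
$$

Inserting Lemma 1(b) into Lemma 2 gives the uniform rate.

**Theorem 1 (MS).** *Let Assumptions 1 and 2 hold, with $h\to0$ and $Lh^{d+3}/\log L\to\infty$. For $x\in\operatorname{Int}\mathcal X$, $n\in\mathcal N$ and compact $\Lambda\subset(\underline v(x),\overline v(x))$,*

$$
\sup_{v\in\Lambda}|\hat f(v|n,x)-f(v|x)|=O_p\bigg(\Big(\frac{Lh^{d+3}}{\log L}\Big)^{-1/2}+h^s\bigg).
$$

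*The same bound holds for $\hat f(v|x)$.*

**Remark.** The bandwidth conditions say only that the bound tends to zero. For $h\asymp(\log L/L)^{1/(2s+d+3)}$ the bound is $(\log L/L)^{s/(2s+d+3)}$, which is GPV's optimal rate for densities with $s$ derivatives.

Inserting Lemma 1(c) instead gives the limit distribution.

**Theorem 2 (MS).** *Let Assumptions 1 and 2 hold, with $Lh^{d+3}\to\infty$ and $Lh^{d+3+2s}\to0$. For $x\in\operatorname{Int}\mathcal X$ and $v\in(\underline v(x),\overline v(x))$,*

$$
(Lh^{d+3})^{1/2}\big(\hat f(v|n,x)-f(v|x)\big)\to_dN\big(0,V_f(v,n,x)\big),
$$

*where*

$$
V_f(v,n,x)=\frac{K_1F^2(v|x)f^4(v|x)}{n(n-1)^2\pi(n|x)\varphi(x)\,g^5\big(q(F(v|x)|n,x)\,\big|\,n,x\big)}.
$$

*The convergence is joint over $n\in\mathcal N$, with independent limits.*

## 4. The role of the conditions

The next result is not used in proving the theorems. It rules out two apparently stronger formulations of them.

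**Proposition 1.** *Let $K$ satisfy Assumption 2.*

*(a) Let Assumption 1 hold, and fix $n$ and interior $x$ and $v$. If $Lh^{d+3}$ equals a sufficiently large constant, then $\hat f(v|n,x)$ has no nondegenerate normal limit. In particular, the condition $Lh^{d+3}\to\infty$ in Theorem 2 cannot be replaced by $Lh^{d+1}\to\infty$.*

*(b) There is a model satisfying Assumption 1, with $f$ not $C^R$, in which both theorems become false if $s$ is set equal to $R$.*

## 5. Concluding remarks

The two theorems have the same proof, apart from how the local errors are combined. Their maximum gives the uniform rate and its logarithm. Their maximum discounted by the distance from $b$ locates $\hat b$ with no logarithmic loss, which is why $Lh^{d+3}\to\infty$ is enough in Theorem 2. We have not treated the bootstrap or the binding reserve price, which MS study as extensions.

## Appendix. Proofs

We begin with the maximal inequality.

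**Lemma 3.** *Let $(y_l,t_l)$, $l\le L$, be i.i.d. pairs of real random variables, and let $\mu\ge0$ satisfy $2\mu|y_l|\le1$. Put*

$$
S=\sup_t\Big|\sum_l\big(y_l1(t_l\le t)-E[y_l1(t_l\le t)]\big)\Big|.
$$

*Then $E\exp(\mu S)\le4\exp(4\mu^2LEy_1^2)$.*

**Proof.** Let $e_l$ be i.i.d. symmetric signs, independent of the data, and put $S^\circ=\sup_t|\sum_le_ly_l1(t_l\le t)|$. The symmetrization inequality states that $E\Phi(S)\le E\Phi(2S^\circ)$ for convex nondecreasing $\Phi$ (van der Vaart and Wellner, 1996, Lemma 2.3.1).

Condition on the data and order the terms by $t_l$. The sums in $S^\circ$ are then partial sums of independent symmetric variables. Lévy's inequality (ibid., Proposition A.1.2) gives $P(S^\circ>u)\le2P(|\sum_le_ly_l|>u)$. Hence

$$
E\exp(\mu S)\le2E\exp\Big(2\mu\Big|\sum_le_ly_l\Big|\Big)\le4\big(E\cosh(2\mu y_1)\big)^L.
$$

Now use $\cosh u\le1+u^2$ for $|u|\le1$. ∎

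**Proof of Lemma 1.** Define

$$
\hat H(t)=\frac1{npL}\sum_lw_l\sum_i1(b_{il}\le t),\qquad \hat D=\hat H(\infty),\qquad Z=\hat H-E\hat H,
$$

$$
z(t)=\int\frac1hK\Big(\frac{u-t}h\Big)\,dZ(u),\qquad \zeta=z/\hat D.
$$

Then $\hat D\hat G=E\hat H+Z$ and $\hat D\hat g^{(k)}=E[\hat D\hat g^{(k)}]+z^{(k)}$.

*Part (a).* Both $|w_l|$ and $Ew_l^2$ are at most $Ch^{-d}$. For each $i\le n$, apply Lemma 3 with $y_l=w_l$, $t_l=b_{il}$ and $\mu=(h^d/L)^{1/2}$, taking $t_l=0$ when $n_l\ne n$. This is allowed because $Lh^d\to\infty$. It gives

$$
\sup_{t\le\infty}|Z(t)|=O_p\big((Lh^d)^{-1/2}\big).
$$

For the means, put $\rho(x')=\pi(n|x')\varphi(x')/p$, so that $\rho(x)=1$. A change of variables gives, for $t\in J$ and $k=0,1$,

$$
\begin{aligned}
E\hat H(t)&=\int K_d(y)\rho(x+hy)G(t|n,x+hy)\,dy,\\
E[\hat D\hat g^{(k)}(t)]&=\iint K(u)K_d(y)\rho(x+hy)g^{(k)}(t+hu|n,x+hy)\,du\,dy.
\end{aligned} \tag{A.1}
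$$

The first formula holds for all $t\le\infty$. Taylor's theorem and the vanishing moments of $K$ give $E\hat D=1+O(h^R)$ and, uniformly on $J$,

$$
E\hat H=G+O(h^R),\qquad E[\hat D\hat g]=g+O(h^R),\qquad E[\hat D\hat g']=g'+O(h^s).
$$

Dividing by $\hat D=1+O_p(\eta)$ yields the three expansions.

As $x'\to x$, the CDFs $G(\cdot|n,x')$ converge to the continuous CDF $G$ at every interior point of its support. By monotonicity they converge uniformly on $\mathbb R$. Hence $\sup_{\mathbb R}|E\hat H-G|\to0$, which completes (a).

*Parts (b) and (c).* Fix $b\in J$. For each integer $j$ with $b+jh\in J$, put

$$
a_j=b+(j-2)h,\qquad I_j=(a_j,a_j+4h],\qquad W_j=\frac{\sup_{t\in I_j}|Z(t)-Z(a_j)|}{h^2\sigma}.
$$

Apply Lemma 3 with $y_l=w_l1(b_{il}\in I_j)$, the same $t_l$, and $\mu=\lambda/(pLh^2\sigma)$. Here $Ey_l^2\le Ch^{1-d}$, so $\mu^2LEy_l^2\le C\lambda^2$. Also $\mu|y_l|\le C\lambda h\sigma$. The variable $\lambda W_j$ is at most the average over $i\le n$ of the resulting variables $\mu S$. By convexity,

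$$
E\exp(\lambda W_j)\le4\exp(C\lambda^2)\quad\text{for all }j,\text{ provided that }\lambda h\sigma\to0. \tag{A.2}
$$

Given $t\in J$, round $(t-b)/h$ towards zero to obtain $j$. Then $b+jh\in J$, $|j|\le|t-b|/h$ and $[t-h,t+h]\subset I_j$. Integration by parts and $\int K^{(k+1)}=0$ give, for $k=0,1,2$,

$$
z^{(k)}(t)=(-h)^{-k-1}\int_{-1}^1K^{(k+1)}(u)\,[Z(t+hu)-Z(a_j)]\,du.
$$

Thus $|z^{(k)}(t)|\le Ch^{1-k}\sigma W_j$. On the event $\hat D\ge1/2$, whose probability tends to one, it follows that $W(t)\le CW_j$.

For (b), take $\lambda=\sqrt{\log L}$ in (A.2). There are at most $C/h\le L$ indices $j$, so

$$
P\Big(\max_jW_j>A\sqrt{\log L}\Big)\le4L^{1+C-A}.
$$

This tends to zero for large $A$.

For (c), take $\lambda=1$ and $M=\max_j(W_j-|j|)$. Then $M\ge W_0\ge0$ and $W_j\le M+|j|$. Moreover,

$$
E\exp(M)\le\sum_j\exp(-|j|)\,E\exp(W_j)\le C.
$$

*Part (d).* We have $z'(b)/\sigma=\sum_l(X_l-EX_l)$, where

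$$
X_l=-\frac{w_l}{npLh^2\sigma}\sum_iK'\Big(\frac{b_{il}-b}h\Big).
$$

These variables are i.i.d. and $|X_l|\le Ch\sigma\to0$, so Lindeberg's condition holds. By (A.1), $EX_l=O(1/(L\sigma))$, and therefore $L(EX_l)^2=O(h^{d+3})$. Next,

$$
LEX_l^2=\frac{h^{d-1}}{n^2p^2}\sum_{i,i'}E\Big[w_l^2K'\Big(\frac{b_{il}-b}h\Big)K'\Big(\frac{b_{i'l}-b}h\Big)\Big].
$$

By a change of variables, each of the $n$ terms with $i=i'$ equals $h^{1-d}(pK_1g(b)+o(1))$. Every other term is $O(h^{2-d})$, because bids are independent given $(n_l,x_l)$. The variance of the sum thus tends to $K_1g(b)/(np)$.

The variables $X_l$ for two different values of $n$ have product zero, so the covariance of the corresponding sums is $O(h^{d+3})$. The multivariate Lindeberg–Feller theorem and $\hat D\to_p1$ finish the proof. ∎

**Proof of Lemma 2.** Let $c=\min_Jg>0$. Take $\varepsilon\le1$ so small that $G(\min J)+\varepsilon<\min T$, that $q(u)\pm\varepsilon/c\in J$ for $u\in T$, and that (3) forces $\hat g\ge c/2$ on $J$. The constants below do not depend on $\varepsilon$, $\delta$ or $v$.

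Let $u\in T$. Then $\hat G(t)<u$ for every $t<q(u)-\delta/c$. This follows from the first bound in (3) when $t<\min J$, and from the second when $t\in J$. The second bound also gives $\hat G(q(u)+\delta/c)\ge u$. Hence

$$
|\hat q(u)-q(u)|\le\delta/c, \tag{A.3}
$$

and $\hat q(u)\in J$. Since $q$ is Lipschitz on $T$ and $g$ is Lipschitz on $J$, the third bound in (3) gives

$$
|\hat g(\hat q(u))-g(q(u))|\le C(\delta+\varepsilon|u-\tau|). \tag{A.4}
$$

By (1), there is then a constant $C_0>0$ with

$$
|\tilde Q(u)-Q(u)|\le C_0(\delta+\varepsilon|u-\tau|)\qquad(u\in T).
$$

Now $Q(\tau)=v$, and $Q'=1/f(Q)\ge2a$ on $T$ for some $a>0$. Put $r=2C_0\delta/a$. Decrease $\varepsilon$ so that $C_0\varepsilon\le a$ and $\tau\pm r\in T$ for all $v\in\Lambda$. For $u\in T$ we obtain

$$
\tilde Q(u)\ge v+C_0\delta\ \text{ if }u\ge\tau+r,\qquad \tilde Q(u)\le v-C_0\delta\ \text{ if }u\le\tau-r.
$$

The number $\hat Q(\tau+r)$ is either a supremum of $\tilde Q$ over a set containing $\tau+r$, or its infimum over $[\tau+r,\tau_0]\subset T$. In both cases it exceeds $v$. Symmetrically, $\hat Q(\tau-r)<v$. Since $\hat Q$ is nondecreasing, $|\hat F(v)-\tau|\le r$.

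The remaining claims follow from (A.3) and (A.4) at $u=\hat F(v)$, together with the Lipschitz property of $q$ and $g$. ∎

**A step common to both theorems.** Write $\tau=F(v)$ and $b=q(\tau)$. Suppose that (3) holds with probability tending to one, for a random $\delta$ with $\eta\le\delta=o_p(1)$. Since $g'$ is Lipschitz on $J$, Lemmas 1(a) and 2 give

$$
\Delta:=\hat g'(\hat b)-g'(b)=\zeta'(\hat b)+O_p(\delta+h^s). \tag{A.5}
$$

At $(\tau,g(b),g'(b))$, the denominator of $\Psi$ equals $(n-1)g^3(b)/f(v)$, which is bounded away from zero for $v\in\Lambda$. So $\Psi$ is smooth near this compact set of points. If $\Delta=o_p(1)$, the mean value theorem and Lemma 2 give

$$
\hat f(v|n,x)-f(v)=(\kappa+o_p(1))\Delta+O_p(\delta),\qquad \kappa=\frac{\partial\Psi}{\partial y_1}=\frac{\tau f^2(v)}{(n-1)g^3(b)}. \tag{A.6}
$$

Both expansions are uniform over $\Lambda$ when their hypotheses are.

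**Proof of Theorem 1.** By Lemma 1(a) and (b), with probability tending to one, (3) holds for all $v\in\Lambda$ with a common

$$
\delta=O_p\big(h\sigma\sqrt{\log L}+h^R\big).
$$

By (A.5) and Lemma 1(b), $\sup_\Lambda|\Delta|=O_p(\sigma\sqrt{\log L}+h^s)=o_p(1)$. Now apply (A.6). The bound for the pooled estimator follows because $\mathcal N$ is finite. ∎

**Proof of Theorem 2.** The bandwidth conditions say that $\sigma\to0$ and $h^s=o(\sigma)$, so $h\to0$. Take $\Lambda=\{v\}$. By Lemma 1(c), with probability tending to one,

$$
|\zeta(t)|\le Ch\sigma M+C\sigma|t-b|\qquad(t\in J).
$$

Eventually $C\sigma\le\varepsilon$. By Lemma 1(a), (3) then holds with probability tending to one for

$$
\delta=Ch\sigma M+O_p(\eta)=O_p(h\sigma+h^R). \tag{A.7}
$$

This is both $o_p(h)$ and $o_p(\sigma)$. In particular, Lemma 2 gives $\hat b-b=o_p(h)$.

By Lemma 1(c), $\zeta''=O_p(\sigma/h)$ uniformly on $[b-h,b+h]$. Hence $\zeta'(\hat b)=\zeta'(b)+o_p(\sigma)$, and $\zeta'(b)=O_p(\sigma)$. Substituting into (A.5) and (A.6),

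$$
\hat f(v|n,x)-f(v)=\kappa\,\zeta'(b)+o_p(\sigma).
$$

The result follows from Lemma 1(d), since $\kappa^2K_1g(b)/(np)=V_f(v,n,x)$. ∎

**Proof of Proposition 1.** (a) Here $\sigma$ is a small constant, so $h\to0$ and $\eta=o(h)$. If $C\sigma\le\varepsilon$, the argument for (A.7) still applies. With probability tending to one, Lemmas 2 and 1 then give, in turn,

$$
|\hat b-b|\le Ch(M+1),\qquad |\hat g'(\hat b)|\le C(M+1),\qquad |1/\hat f(v|n,x)|\le C(M+1).
$$

Since $E\exp(M)\le C$, for every $u>0$ we have

$$
\limsup_LP\big(|\hat f(v|n,x)|<u\big)\le C\exp\big(-1/(Cu)\big).
$$

A nondegenerate normal law gives $(-u,u)$ a mass of exact order $u$ as $u\downarrow0$, so it cannot be the limit.

(b) The function $m(\alpha)=\int K(u)|u|^\alpha du$ is analytic for $\alpha>-1$, and $m(0)=1$. We can therefore choose $\alpha\in(R-1,R)$ with $m(\alpha)\ne0$.

Let $\mathcal N=\{n\}$, and let $x_l$ be uniform on a cube and independent of the valuations. Define $g$ on $[0,1]$ by

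$$
g(1/2)=1,\qquad g'(t)=\gamma|t-1/2|^\alpha.
$$

For small $\gamma>0$, this is a positive $C^R$ density, and $\xi$ in (1) has a positive derivative. Hence $F=G\circ\xi^{-1}$ satisfies Assumption 1. The strategy $B=\xi^{-1}$ solves the equilibrium equation $(BF^{n-1})'=v(F^{n-1})'$ with $B(0)=0$, so bids have density $g$. Since $g'$ is not $C^R$, neither is $f$.

Take $b=1/2$ and $v=\xi(b)$. Choose $h$ so that $\sigma=h^\beta$, where $\alpha<\beta<R$. As in the proof of Theorem 2, (A.7) holds, $\hat b-b=o_p(h)$ and $\zeta'(\hat b)=O_p(\sigma)$. By (A.1),

$$
\Delta=\frac{\gamma}{\hat D}\int K(u)|\hat b-b+hu|^\alpha du+\zeta'(\hat b)=\big(\gamma m(\alpha)+o_p(1)\big)h^\alpha.
$$

By (A.6), $h^{-\alpha}(\hat f(v|n,x)-f(v))\to_p\kappa\gamma m(\alpha)\ne0$. With $s=R$, this bandwidth meets the conditions of both theorems, and each would make the limit zero. ∎
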